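\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Degenerate Stochastic Delay Modified Equation:\\
Sharp Wasserstein Approximation of SVRG under Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Tian and Ding showed that a degenerate stochastic delay modified equation (SDME) with smooth coefficients approximates the stochastic variance reduced gradient (SVRG) algorithm to order 1 against smooth test functions. We prove order 1 in every Wasserstein distance $\W_p$, $p<\infty$, assuming only that the component gradients are Lipschitz. For $n$ components in dimension $d$ and step size $\eta$, the error is $O(\eta\sqrt{d\wedge n})$, with no logarithmic loss and for every epoch length. Both factors are optimal. For strongly convex objectives the bound holds for all time and decays geometrically.
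\end{abstract}

\section{Introduction}

The SVRG algorithm of Johnson and Zhang \cite{JZ} lowers the variance of stochastic gradient descent (SGD) by recentring each sampled gradient at a snapshot, which is refreshed once per epoch. Its continuous time model is therefore a delay equation, whose noise vanishes at the start of every epoch.

Stochastic modified equations for SGD were developed in \cite{LTE17,LTE19}, and estimates that are uniform in time were obtained under convexity assumptions in \cite{BDE,FGL,LW}. These works bound
\begin{equation}\label{e:weak}
|\E \varphi(z_k)-\E \varphi(Y_{k\eta})|
\end{equation}
for smooth $\varphi$, where $z_k$ is the algorithm, $Y_t$ the model and $\eta$ the step size. Fontaine, De Bortoli and Durmus \cite{FDD} couple SGD with its model one step at a time. This gives mean square order 1 for Gaussian gradient noise, and order $1/2$ in general.

Two papers are closest to the present one. Chen, Lu and Xu \cite{CLX} introduced the delay model for SVRG with added Langevin noise of variance $\eta\delta$ per step. For smooth dissipative problems and $\delta\ge\eta$ they proved a $\W_1$ bound that is uniform in time. It contains the term $(\eta\delta)^{1/2}|\ln\eta|$, and SVRG itself ($\delta=0$) is excluded. Zhang, Tian and Ding \cite[Theorem 2.1]{ZTD} treated $\delta=0$. They bounded \eqref{e:weak} by $C\eta$ on a finite horizon, for test functions with two bounded derivatives. They assume that the coefficients have two bounded derivatives and that the epoch length $m$ satisfies $m\eta\ge1$, and their constant depends on the dimension.

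An order 1 bound against smooth test functions need not detect the noise, because a centred fluctuation of size $\sqrt\eta$ changes \eqref{e:weak} only by $O(\eta)$. An order 1 bound in $\W_p$ does detect it. We prove such a bound for the equation of \cite{ZTD}, and we remove all of their hypotheses except the Lipschitz continuity of the gradients.

In this generality the semigroup has no smoothing property and the drift cannot be linearized with a quantitative error. One could couple all partial sums of the noise with Gaussian ones and apply Gronwall's inequality. However, such uniform couplings lose a logarithm already for scalar sums \cite{KMT}. Our proof has two parts. First, as in a small noise expansion, we freeze the noise coefficient along the gradient descent path, but we keep the nonlinear drift. Second, we pass from Gaussian noise to sampling noise through hybrid noises, which have the true sum over each block and a Gaussian bridge inside it. The repeated halving of blocks is the idea of Koml\'os, Major and Tusn\'ady \cite{KMT}. The new step is Proposition \ref{p:internal}, which shows that the errors made at different scales do not accumulate. Their centred parts contract from one scale to the next, and their means are bounded by a small multiple of the quantity being estimated.

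We also need a Gaussian coupling for a single sum, Lemma \ref{l:clt}. It is an auxiliary result for which we claim no priority. It belongs to the line of Wasserstein central limit theorems of Zhai \cite{Zhai}, Eldan, Mikulincer and Zhai \cite{EMZ}, and Bonis \cite{Bonis}. Its proof uses Bonis's Hermite expansion for exchangeable pairs, together with the martingale structure behind time reversal and stochastic localization \cite{Fol,EMZ}. Related dimension-free bounds were recently obtained by Fang, Su, Wang and Wang \cite{FSWW} and by Ruan \cite{Ruan}, who combines the same ingredients. We give a full proof of the form that we use.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $A^*$ for the transpose of a matrix $A$, and $|A|_\infty$ for the largest norm of a column of $A$. An \emph{interval} $J$ is a finite set of consecutive integers, and $|J|$ is its cardinality. For random vectors, $\|U\|_p=(\E|U|^p)^{1/p}$, and $\W_p(U,V)$ is the minimum of $\|U'-V'\|_p$ over all couplings $(U',V')$ of their laws. A coupling of functions of two random elements extends to a coupling of the elements themselves, by sampling from conditional laws. We use this gluing without further comment.

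Throughout, $2\le p<\infty$. The following standard inequalities hold in Euclidean spaces, with constants independent of the dimension. If $\E[V|U]=0$, then
\begin{equation}\label{e:mart}
\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2 .
\end{equation}
Indeed, $t\mapsto\|U+tV\|_p^2$ has derivative zero at $0$ and, by H\"older's inequality, second derivative at most $2(p-1)\|V\|_p^2$. For independent centred $V_i$, Rosenthal's inequality \cite{Pin} states that
\begin{equation}\label{e:ros}
\E\Big|\sum_iV_i\Big|^p\le C_p\Big(\sum_i\E|V_i|^2\Big)^{p/2}+C_p\sum_i\E|V_i|^p .
\end{equation}
For a standard Brownian motion $W$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{e:bdg}
\Big\|\int H_t\,\dif W_t\Big\|_p^2\le C_p\int\big\|\,\|H_t\|_{\rm HS}\big\|_p^2\,\dif t .
\end{equation}

\section{The Mathematical Framework and Main Results}

\subsection{Stochastic Variance Reduced Gradient Algorithms}

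Let $F=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\R^d\to\R$ is $M$-smooth:
\begin{equation}\label{e:smooth}
|\nabla f_i(x)-\nabla f_i(y)|\le M|x-y|,\qquad x,y\in\R^d .
\end{equation}
Fix $z_0\in\R^d$, a step size $\eta>0$ and an epoch length $m\ge1$. Let $\gamma_1,\gamma_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Step $k$ uses the snapshot with index $\kappa(k)=m\lfloor(k-1)/m\rfloor$:
\begin{equation}\label{e:svrg}
z_k=z_{k-1}-\eta\big[\nabla f_{\gamma_k}(z_{k-1})-\nabla f_{\gamma_k}(z_{\kappa(k)})+\nabla F(z_{\kappa(k)})\big].
\end{equation}
The outputs of the algorithm are $\tilde z_s=z_{sm}$.

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, let $\one=\sum_ie_i$, and put
\[
\zeta_k=e_{\gamma_k}-\one/n,\qquad \Pi=\operatorname{Cov}(\zeta_k).
\]
Let $\Xi(x,y)$ be the $d\times n$ matrix with $i$-th column $\nabla(F-f_i)(x)-\nabla(F-f_i)(y)$. Its columns sum to zero, so \eqref{e:svrg} reads
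\begin{equation}\label{e:svrg2}
z_k=\Psi(z_{k-1})+\eta\,\Xi(z_{k-1},z_{\kappa(k)})\zeta_k,\qquad \Psi(x):=x-\eta\nabla F(x).
\end{equation}
By \eqref{e:smooth},
\begin{equation}\label{e:Xi}
\Xi(x,x)=0,\qquad|\Xi(x,y)-\Xi(x',y')|_\infty\le2M\big(|x-x'|+|y-y'|\big).
\end{equation}
The covariance of the gradient noise is $\sigma=\Xi\Pi\Xi^*=\Xi\Xi^*/n$.

\subsection{Degenerate Stochastic Delay Modified Equations}

The SDME of \cite{ZTD} is
\begin{equation}\label{e:sdme}
\dif Y_t=-\nabla F(Y_t)\,\dif t+\big(\eta\,\sigma(Y_t,\tilde Y_s)\big)^{1/2}\dif W_t,\qquad sm\eta<t\le(s+1)m\eta,
\end{equation}
where $Y_0=z_0$ and $\tilde Y_s=Y_{sm\eta}$. The Araki--Yamagami inequality \cite{AY},
\[
\|(AA^*)^{1/2}-(BB^*)^{1/2}\|_{\rm HS}\le\sqrt2\,\|A-B\|_{\rm HS},
\]
and \eqref{e:Xi} show that $\sigma^{1/2}$ is Lipschitz. Hence \eqref{e:smooth} alone gives a unique strong solution, constructed epoch by epoch.

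Let $B$ be a Brownian motion in $\R^n$ with covariance $\Pi$. On each epoch, the equation
\begin{equation}\label{e:sdme2}
\dif Y_t=-\nabla F(Y_t)\,\dif t+\sqrt\eta\,\Xi(Y_t,\tilde Y_s)\,\dif B_t
\end{equation}
has Lipschitz coefficients and the same generator as \eqref{e:sdme}. The two solutions therefore have the same law. We work with \eqref{e:sdme2} and set
\[
\omega_k=\eta^{-1/2}(B_{k\eta}-B_{(k-1)\eta})\sim N(0,\Pi).
\]

\subsection{Main Results}

\begin{theorem}\label{t:main}
Assume \eqref{e:smooth}, and let $p\ge2$ and $m\ge1$.

\noindent{\rm(i)} For every $T>0$ there is a constant $C$, depending only on $p$ and $MT$, such that for all $\eta>0$,
\[
\max_{0\le k\le T/\eta}\W_p(z_k,Y_{k\eta})\le C\,|\nabla F(z_0)|\,\sqrt{d\wedge n}\;\eta .
\]
{\rm(ii)} Suppose in addition that $F$ is $\mu$-strongly convex. There are $C,h_0>0$, depending only on $p$ and $M/\mu$, such that for $M\eta\le h_0$ and all $k\ge0$,
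\[
\W_p(z_k,Y_{k\eta})\le C\,|\nabla F(z_0)|\,\sqrt{d\wedge n}\;\eta\,\exp\Big(-k\min\Big\{\frac{\mu\eta}2,\frac1m\Big\}\Big).
\]
In each case there is a single coupling under which $\|\tilde z_s-\tilde Y_s\|_p$ satisfies the stated bound for all $k=sm$ in the stated range.
\end{theorem}

\begin{remark}
The test functions of \cite{ZTD} are Lipschitz and $\W_1\le\W_2$, so part (i) implies \cite[Theorem 2.1]{ZTD}. Nothing is assumed about the rank of $\sigma$. In part (ii), the individual $f_i$ need not be convex.
\end{remark}

The next theorem shows that neither the order nor the dimension factor can be improved, even for convex quadratics in the regime $m\eta\ge1$ of \cite{ZTD}.

\begin{theorem}\label{t:lower}
There are absolute constants $c,n_0>0$ with the following property. For every $n\ge n_0$ there are convex, $2$-smooth quadratics $f_1,\dots,f_n$ on $\R^{n+1}$ with $F(x)=|x|^2/2$, and a unit vector $z_0$, such that for all $\eta\le c/n$ and for the least integer $m\ge1/\eta$,
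\[
\W_1(z_m,Y_{m\eta})\ge c\sqrt n\,\eta,\qquad\inf_{x\in\R^{n+1}}\|z_m-x\|_2\ge c\sqrt\eta .
\]
\end{theorem}

By the second inequality, no deterministic model has order better than $1/2$ in $\W_2$. The diffusion term is thus needed for Theorem \ref{t:main}.

\section{The Proof of Theorem \ref{t:main}}\label{s:proof}

Put $h=M\eta$, $r=d\wedge n$ and $g=|\nabla F(z_0)|$. Let $x_0=z_0$ and $x_k=\Psi(x_{k-1})$ be the gradient descent path, and define the deterministic matrices
\[
G_k=\eta\,\Xi(x_{k-1},x_{\kappa(k)}).
\]
Given an interval $I$, a point $u\in\R^d$ and vectors $\xi=(\xi_k)_{k\in I}$ in $\R^n$, let $\Phi_I(u;\xi)$ be the final value of the recursion
\begin{equation}\label{e:frozen}
u_k=\Psi(u_{k-1})+G_k\xi_k,\quad k\in I,\qquad u_{\min I-1}=u .
\end{equation}
Subsection \ref{s:int} compares the inputs $\xi=\zeta$ and $\xi=\omega$ on a block inside one epoch. Subsection \ref{s:ext} joins the blocks and relates \eqref{e:frozen} to SVRG and to the SDME.

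\subsection{Internal Approximation}\label{s:int}

In this subsection $C$ depends only on $p$. The first lemma is proved in Appendix \ref{a:clt}.

\begin{lemma}\label{l:clt}
Let $S$ be a finite sum of independent centred vectors $X_i$ in a Euclidean space, with $|X_i|\le1$, and let $\Sigma=\operatorname{Cov}(S)$. Then $S$ can be coupled with $S'\sim N(0,\Sigma)$ so that $\|\ip{\theta}{S-S'}\|_p\le C|\theta|$ for all $\theta$.
\end{lemma}

For an interval $J$, write $\bar\xi_J=|J|^{-1}\sum_{k\in J}\xi_k$. When $|J|\ge2$, \emph{halving} $J$ means splitting it into the set $J_-$ of its first $\lfloor|J|/2\rfloor$ points and the remainder $J_+$. Put
\[
D_J(\xi)=\sum_{k\in J_-}(\xi_k-\bar\xi_J).
\]
Part (b) of the next lemma makes $D_J(\zeta)$ Gaussian while leaving $\bar\zeta_J$ unchanged. The proof is in Appendix \ref{a:rest}.

\begin{lemma}\label{l:block}
Let $A_0=0,A_1,\dots,A_L$ be $d\times n$ matrices with $\sum_l|A_l-A_{l-1}|_\infty\le V$, and let $J$ be an interval. In each of the following cases there is a coupling such that
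\begin{equation}\label{e:block}
\max_l\|A_l\Delta\|_p\le C\sqrt r\,V,\qquad\|A_L\Delta\|_p\le C\sqrt r\,|A_L|_\infty .
\end{equation}
{\rm(a)} $\Delta=|J|(\bar\zeta_J-\bar\omega_J)$.

\noindent{\rm(b)} $|J|\ge2$ and $\Delta=D_J(\zeta)-D'$, where $D'$ has the law of $D_J(\omega)$ and is independent of $\bar\zeta_J$.
\end{lemma}

\begin{proposition}\label{p:internal}
Let $I_0$ be an interval of cardinality $N$, with $hN\le1/8$. Suppose that $|G_k|_\infty\le\tau$ for $k\in I_0$, and that $|G_k-G_{k-1}|_\infty\le\tau/N$ whenever $k-1,k\in I_0$. Then
\[
\sup_{u\in\R^d}\W_p\big(\Phi_{I_0}(u;\zeta),\Phi_{I_0}(u;\omega)\big)\le C\sqrt r\,\tau .
\]
\end{proposition}

\begin{proof}
We start with a stability estimate. Run \eqref{e:frozen} on an interval $I\subset I_0$, from one point, with two random inputs $\xi,\xi'$. Let $u_l,u_l'$ be the solutions and let $P_l=\sum_{k\in I,\,k\le l}G_k(\xi_k-\xi_k')$. Then
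\[
\|u_l-u_l'\|_p\le\|P_l\|_p+h\sum_{k\in I}\|u_k-u_k'\|_p .
\]
Summing over $l$ and using $hN\le1/2$ shows that the last sum is at most $2\sum_{k\in I}\|P_k\|_p$. Therefore
\begin{equation}\label{e:stab}
\|u_l-u_l'\|_p\le\|P_l\|_p+2h\sum_{k\in I}\|P_k\|_p,\qquad l\in I .
\end{equation}

Taking $\zeta$ and $\omega$ independent, define the \emph{hybrid noise} on an interval $J$ by
\[
\zeta^J_k=\bar\zeta_J+\omega_k-\bar\omega_J,\qquad k\in J .
\]
It equals $\zeta$ when $J$ is a singleton. Set $\varepsilon=\sqrt r\,\tau$ and
\[
e_*=\max_{J\subset I_0}\sup_u\W_p\big(\Phi_J(u;\zeta),\Phi_J(u;\omega)\big),\qquad
a_*=\max_{J\subset I_0}\sup_u\frac{\W_p\big(\Phi_J(u;\zeta),\Phi_J(u;\zeta^J)\big)}{|J|},
\]
where $J$ ranges over intervals. Both numbers are finite by \eqref{e:stab}. We shall bound each in terms of the other.

\medskip\noindent\emph{Step 1: hybrid noise against Gaussian noise.}
Fix $J\subset I_0$. Apply Lemma \ref{l:block}(a) with $A_l$ the partial sums of $(G_k/|J|)_{k\in J}$, so that $V=\tau$. Take the residuals $(\omega_k-\bar\omega_J)_{k\in J}$ independent of the coupled pair $(\bar\zeta_J,\bar\omega_J)$. This preserves the laws of $\zeta^J$ and $\omega$, and the sums $P_l$ for these two inputs are the vectors $A_l\Delta$. By \eqref{e:stab},
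\begin{equation}\label{e:step1}
\W_p\big(\Phi_{J'}(u;\zeta^J),\Phi_{J'}(u;\omega)\big)\le C\varepsilon
\end{equation}
for every initial segment $J'$ of $J$. Taking $J'=J$ gives
\begin{equation}\label{e:ea}
e_*\le Na_*+C\varepsilon .
\end{equation}
By \eqref{e:step1}, the solutions driven by $\zeta$ and by $\zeta^J$ are within $\W_1$ distance $e_*+C\varepsilon$ at every time in $J$. For a centred input we have $\E\Phi_J(u;\xi)=u-\eta\sum_{k\in J}\E\nabla F(u_{k-1})$. Hence
\begin{equation}\label{e:mean}
\big|\E\Phi_J(u;\zeta)-\E\Phi_J(u;\zeta^J)\big|\le h|J|(e_*+C\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 2: halving one block.}
Let $\mathcal P$ be a partition of an interval $I\subset I_0$ into intervals. Let $\zeta^{\mathcal P}$ be the concatenation of the independent hybrid noises $\zeta^J$, $J\in\mathcal P$. Suppose that $\mathcal P'$ is obtained by halving one $J\in\mathcal P$. We claim that
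\begin{equation}\label{e:split}
\W_p\big(\Phi_I(u;\zeta^{\mathcal P'}),\Phi_I(u;\zeta^{\mathcal P})\big)\le C\varepsilon|J|/N .
\end{equation}
Let $\chi_k=1/|J_-|$ on $J_-$ and $\chi_k=-1/|J_+|$ on $J_+$. For any sequence $\xi$ and $k\in J_\pm$, we have $\bar\xi_{J_\pm}=\bar\xi_J+\chi_kD_J(\xi)$. With $\rho_k=\omega_k-\bar\omega_{J_\pm}$ for $k\in J_\pm$, it follows that
\[
\zeta_k^{\mathcal P'}=\bar\zeta_J+\chi_kD_J(\zeta)+\rho_k,\qquad
\zeta_k^{\mathcal P}=\bar\zeta_J+\chi_kD_J(\omega)+\rho_k,\qquad k\in J .
\]
Here $\bar\zeta_J$, $D_J(\omega)$ and $\rho$ are independent. We may thus replace $D_J(\omega)$ by the vector $D'$ of Lemma \ref{l:block}(b). We take $\rho$ and the noise outside $J$ to be common to both inputs and independent of this coupling.

We apply the lemma with $A_l$ the partial sums of $(\chi_kG_k)_{k\in J}$, so that $V=2\tau$. The last matrix $A_L$ is the difference between the averages of $G_k$ over $J_-$ and $J_+$, so $|A_L|_\infty\le\tau|J|/N$. Thus $P_l=0$ before $J$ and $\|P_l\|_p\le C\varepsilon$ on $J$, while $\|P_l\|_p\le C\varepsilon|J|/N$ for $l\ge\max J$. Since $h\le1/N$, \eqref{e:stab} at $l=\max I$ gives \eqref{e:split}.

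\medskip\noindent\emph{Step 3: contraction across scales.}
Let $q$ be the least power of two with $q\ge128p$. Fix $u$ and an interval $I\subset I_0$. Perform $\log_2q$ rounds of halving, leaving singletons intact. This takes fewer than $q$ halvings and produces a partition $\mathcal P=\{J_1,J_2,\dots\}$, listed from left to right. Each $J_j$ is a singleton or satisfies $|J_j|\le2|I|/q$.

Starting from $R_0=H_0=u$, we construct
\[
R_j=\Phi_{J_j}(R_{j-1};\zeta),\qquad H_j=\Phi_{J_j}(H_{j-1};\zeta^{J_j}).
\]
Given the past, we couple the two inputs on $J_j$ so that
\[
Z_j=\Phi_{J_j}(R_{j-1};\zeta)-\Phi_{J_j}(R_{j-1};\zeta^{J_j})
\]
has conditional $L^p$ norm at most $a_*|J_j|$, with $Z_j=0$ for singletons. There is no measurability issue, as $R_{j-1}$ takes finitely many values. The conditional law of each input does not depend on the past. So the final values of $R$ and $H$ have the laws of $\Phi_I(u;\zeta)$ and $\Phi_I(u;\zeta^{\mathcal P})$.

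The map $v\mapsto\Phi_J(v;\xi)-v$ has Lipschitz constant at most $(1+h)^{|J|}-1\le2h|J|$. Hence
\[
|(R_j-H_j)-(R_{j-1}-H_{j-1})-Z_j|\le2h|J_j|\,|R_{j-1}-H_{j-1}| .
\]
Since $2hN\le1/2$, summation gives $\max_j\|R_j-H_j\|_p\le2\max_j\|Z_1+\dots+Z_j\|_p$.

Split each $Z_j$ into its conditional mean and a martingale difference. The mean is bounded by \eqref{e:mean}. The martingale difference has $L^p$ norm at most $2a_*|J_j|$, and $\sum|J_j|^2\le2|I|^2/q$ when singletons are omitted. By \eqref{e:mart},
\[
\max_j\|R_j-H_j\|_p\le4\sqrt{2p/q}\;a_*|I|+2h|I|(e_*+C\varepsilon).
\]
Our choice of $q$ gives $4\sqrt{2p/q}\le1/2$. By Step 2, passing from $\zeta^{\mathcal P}$ to $\zeta^I$ costs at most $Cq\varepsilon|I|/N$. Divide by $|I|$ and take the supremum over $u$ and $I$ to obtain
\[
a_*\le\tfrac12a_*+2he_*+C\varepsilon/N .
\]
Therefore $Na_*\le4hNe_*+C\varepsilon\le e_*/2+C\varepsilon$. With \eqref{e:ea}, this yields $e_*\le C\varepsilon$.
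\end{proof}

\subsection{External Approximation}\label{s:ext}

We treat both parts of Theorem \ref{t:main} together, with the following parameters:
\[
\begin{array}{lllll}
\text{(i)}&\vartheta=1+h,&\beta=0,&\lambda=1,&K=\lfloor T/\eta\rfloor;\\[2pt]
\text{(ii)}&\vartheta=1-\mu\eta,&\beta=\min\{\mu\eta/2,1/m\},&\lambda=-\mu/(2M),&K\in\mathbb N\text{ arbitrary}.
\end{array}
\]
From now on, $C$ and $h_0\in(0,1/8]$ depend only on $(p,MT)$ in case (i), and only on $(p,M/\mu)$ in case (ii). For $h\le1$ the map $\Psi$ is $\vartheta$-Lipschitz, and
\begin{equation}\label{e:par}
\vartheta e^\beta\le e^{\lambda h},\qquad\beta m\le1,\qquad\max_{0\le j\le K}e^{\lambda hj}\le C,\qquad
\sum_{0\le i\le K/\ell}e^{\lambda hi\ell}\le\frac C{h\ell}\quad(1\le\ell\le1/h).
\end{equation}
Define the frozen processes
\[
\hat z_k=\Phi_{\{1,\dots,k\}}(z_0;\zeta),\qquad\hat y_k=\Phi_{\{1,\dots,k\}}(z_0;\omega).
\]
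The next two lemmas are proved in Appendix \ref{a:rest}.

\begin{lemma}\label{l:G}
For $h\le1$ and $1\le k\le K$, we have $|G_k|_\infty\le Cg\eta(1\wedge hm)e^{-\beta k}$. If steps $k-1$ and $k$ belong to the same epoch, then $|G_k-G_{k-1}|_\infty\le Cg\eta he^{-\beta k}$.
\end{lemma}

\begin{lemma}\label{l:freeze}
There is $h_0$ such that, for $h\le h_0$ and $k\le K$,
\[
\|z_k-\hat z_k\|_p+\|Y_{k\eta}-\hat y_k\|_p\le Cg\eta e^{-\beta k}.
\]
\end{lemma}

\begin{proposition}\label{p:external}
For $h\le1/8$ and $k\le K$, the sequences $\zeta$ and $\omega$ can be coupled so that
\[
\|\hat z_k-\hat y_k\|_p\le C\sqrt r\,g\eta e^{-\beta k}.
\]
One coupling serves all multiples $k$ of $m$.
\end{proposition}

\begin{proof}
Let $\ell=m\wedge\lfloor1/(8h)\rfloor$, so that $1\wedge hm\le16h\ell$. Cut each epoch, from its left end, into blocks of cardinality $\ell$, allowing its last block to be shorter. Then truncate this partition at $k$. By Lemma \ref{l:G} and $\beta\ell\le1$, a block $I$ with right endpoint $b$ satisfies the hypotheses of Proposition \ref{p:internal} with
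\[
\tau_b=Cg\eta h\ell e^{-\beta b}.
\]
Proceed from left to right. Given the past, couple $\zeta$ and $\omega$ on $I$ by that proposition, with starting point $u=\hat z_{b-|I|}$. This point takes finitely many values, and the laws of both sequences are preserved. Since $\Phi_I(\cdot;\omega)$ is $\vartheta^{|I|}$-Lipschitz,
\[
\|\hat z_b-\hat y_b\|_p\le\vartheta^{|I|}\|\hat z_{b-|I|}-\hat y_{b-|I|}\|_p+C\sqrt r\,\tau_b .
\]
Iterating over the right endpoints $b\le k$ gives
\[
\|\hat z_k-\hat y_k\|_p\le C\sqrt r\,g\eta e^{-\beta k}\,h\ell\sum_be^{\lambda h(k-b)} .
\]
Any $\ell$ consecutive integers contain at most three endpoints: one end of a full block, one end of an epoch, and $k$. Group the endpoints according to $\lfloor(k-b)/\ell\rfloor$. By \eqref{e:par}, the last sum is then at most $C/(h\ell)$. If $m$ divides $k$, no block is truncated, so the coupling does not depend on $k$.
\end{proof}

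\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
Let $h\le h_0$. Extend the coupling of Proposition \ref{p:external} to a coupling of $(\gamma_k)$ with $B$. By Lemma \ref{l:freeze} and the triangle inequality,
\[
\|z_k-Y_{k\eta}\|_p\le C\sqrt r\,g\eta e^{-\beta k}.
\]
This proves (ii), because neither $C$ nor the coupling depends on $K$. It also proves (i) for $h\le h_0$.

It remains to prove (i) for $h>h_0$, and we may assume $\eta\le T$. By \eqref{e:svrg},
\[
|z_k-z_{k-1}|\le g\eta+3h\max_{j<k}|z_j-z_0|,
\]
so $|z_k-z_0|\le gTe^{3MT}$ for $k\le K$. By \eqref{e:bdg} and \eqref{e:Xi}, the function $\phi(t)=\sup_{s\le t}\|Y_s-z_0\|_p^2$ satisfies
\[
\phi(t)\le Cg^2T^2+CM^2T\int_0^t\phi(s)\,\dif s,\qquad t\le T .
\]
Gronwall's inequality gives $\phi(T)\le Cg^2T^2$. Under any coupling, the error is thus at most $CgT\le C(MT/h_0)g\eta$.
\end{proof}

\section{A Quadratic Optimization Problem}

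Write the points of $\R^{n+1}$ as $(a,w)\in\R\times\R^n$. Take $z_0=(1,0)$ and
\[
f_i(a,w)=\tfrac12(a^2+|w|^2)+a\ip{e_i-\one/n}{w}.
\]
Since $|e_i-\one/n|\le1$, each Hessian has spectrum in $[0,2]$. Also $F(x)=|x|^2/2$.

\begin{proof}[Proof of Theorem \ref{t:lower}]
All constants below are absolute. Let $n\ge3$, and suppose that $\delta:=\sqrt{n\eta}$ is small. We have $x_k=((1-\eta)^k,0)$, and
\[
\hat z_m=x_m+\Big(0,\sum_{k=1}^m\alpha_k\zeta_k\Big),\qquad
\hat y_m=x_m+\Big(0,\sum_{k=1}^m\alpha_k\omega_k\Big),
\]
where $\alpha_k=\eta(1-\eta)^{m-k}\big(1-(1-\eta)^{k-1}\big)$. Here $0\le\alpha_k\le\eta$ for all $k$, and $\alpha_k\ge c\eta$ for $k\ge m/2+1$. Hence
\begin{equation}\label{e:alpha}
c\eta^{j-1}\le\sum_k\alpha_k^j\le2\eta^{j-1},\qquad j=2,3,4 .
\end{equation}

Each coordinate of $\zeta_k$ is a centred Bernoulli$(1/n)$ variable. Its moments satisfy $m_2,m_4\le1/n$ and $2/(9n)\le m_3\le1/n$. For $|s|\le1$, the logarithm of its characteristic function is therefore
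\[
-m_2s^2/2-\mathrm i\,m_3s^3/6+O(s^4/n).
\]
Let $S_j$ be the $j$-th coordinate of $\sum_k\alpha_k\zeta_k$, and let $t=\sqrt{n/\eta}$, so that $t\alpha_k\le\delta$. By \eqref{e:alpha},
\[
\E e^{\mathrm itS_j}=\exp\big(-b_2-\mathrm i\,b_3\delta+O(\delta^2)\big),\qquad0\le b_2\le1,\quad c\le b_3\le1 .
\]
For small $\delta$ this gives $-\E\sin(tS_j)\ge c\delta$.

The function $\varphi(a,w)=-(t\sqrt n)^{-1}\sum_j\sin(tw_j)$ is $1$-Lipschitz, and $\E\varphi(\hat y_m)=0$ by symmetry. Thus
\[
\W_1(\hat z_m,\hat y_m)\ge c\sqrt n\,\delta/t=c\sqrt n\,\eta .
\]
Lemma \ref{l:freeze}, with $p=M=T=2$, now gives $\W_1(z_m,Y_{m\eta})\ge(c\sqrt n-C)\eta$. This proves the first claim for large $n_0$.

For every $x$ we have $\|\hat z_m-x\|_2^2\ge(1-1/n)\sum_k\alpha_k^2\ge c\eta$. Together with $\|z_m-\hat z_m\|_2\le C\eta$, this proves the second claim.
\end{proof}

\begin{remark}
In this example $\E z_m=x_m$ and $\E|z_m-x_m|^2\le C\eta$. Taylor's formula gives $|\E\varphi(z_m)-\varphi(x_m)|\le C\eta$ whenever $\|\nabla^2\varphi\|_{\rm op}\le1$ everywhere. So even gradient descent has order 1 against smooth test functions, although its order in $\W_2$ is $1/2$.
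\end{remark}

\section{Conclusions}

Under Lipschitz gradients alone, the degenerate SDME approximates SVRG in every $\W_p$ with error $O(\eta\sqrt{d\wedge n})$, and this rate is attained. After division by the fluctuation scale $\sqrt\eta$, the error is $O(\sqrt{\eta(d\wedge n)})$. The equation therefore describes the law of the fluctuations whenever $\eta(d\wedge n)$ is small.

The lower bound concerns epochs with $m\eta$ of order one. We do not claim that the dimension factor is optimal when $m\eta\to0$. Nor do we claim a bound without logarithms for the supremum of the error over all inner iterates.

\appendix
\section{Proof of Lemma \ref{l:clt}}\label{a:clt}

The notation in this appendix is local, and $C$ depends only on $p$. For $s,\lambda\ge0$, put
\[
c_s(\lambda)=s+(1+s\lambda)^{1/3},\qquad\Gamma_s=c_s(\Sigma),\qquad Q_s=(\Sigma+\Gamma_s)^{-1},\qquad|w|_\Sigma^2=\ip{w}{(\Sigma+I)w}.
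\]
Let $(N_s)_{s\ge0}$ be a continuous centred Gaussian process with independent increments and $\operatorname{Cov}(N_s)=\Gamma_s$, independent of the $X_i$. In particular, $N_0\sim N(0,I)$. Define
\[
U_s=S+N_s,\qquad\mathcal F_s=\sigma(U_t:t\ge s),\qquad
b_s=\E[N_0|\mathcal F_s],\qquad\psi_s=\E[S-\Sigma N_0|\mathcal F_s].
\]
Both $b$ and $\psi$ are reverse martingales. Since $\E[N_0\,|\,S,(N_t)_{t\ge s}]=\Gamma_s^{-1}N_s$, we have
\begin{equation}\label{e:psi}
\psi_s=\E[S-\Sigma\Gamma_s^{-1}N_s\,|\,U_s],\qquad Q_sU_s=b_s+Q_s\psi_s .
\end{equation}
By Bayes' formula, $\psi_s$ is a continuous function of $(s,U_s)$.

\begin{lemma}\label{l:score}
For all $s>0$ and all $w$, $\|\ip{w}{\psi_s}\|_p\le Cs^{-1/2}|w|_\Sigma$.
\end{lemma}

\begin{proof}
Write $N_s=\Gamma_s^{1/2}Z$. Let $X_i'$ be independent copies of the $X_i$, and set
\[
\delta_i=X_i'-X_i,\qquad v_i=\Gamma_s^{-1/2}\delta_i,\qquad\mathcal E(v)=e^{\ip{v}{Z}-|v|^2/2}.
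\]
Let $\varphi$ be bounded. Exchanging $X_i$ with $X_i'$, and then shifting $Z$, gives
\[
\E[\ip{w}{\delta_i}\varphi(U_s)]=-\E[\ip{w}{\delta_i}\varphi(U_s+\delta_i)]=-\E[\ip{w}{\delta_i}\mathcal E(v_i)\varphi(U_s)] .
\]
With $T_i=\frac12\ip{w}{\delta_i}(\mathcal E(v_i)-1)$, it follows that $\E[T_i|U_s]=\E[\ip{w}{X_i}|U_s]$. By \eqref{e:psi},
\[
\ip{w}{\psi_s}=\E[\Theta|U_s],\qquad\Theta=\sum_iT_i-\ip{\Gamma_s^{-1/2}\Sigma w}{Z}.
\]
It is thus enough to bound $\|\Theta\|_p$.

Recall the expansion $\mathcal E(v)=\sum_{k\ge0}\ip{v^{\otimes k}}{H_k(Z)}/k!$ in Hermite tensors. For a symmetric $k$-tensor $A$, Gaussian hypercontractivity \cite[Chapter 5]{Jan} gives
\begin{equation}\label{e:hyper}
\|\ip{A}{H_k(Z)}\|_p\le(p-1)^{k/2}\sqrt{k!}\,|A| .
\end{equation}
In particular, $\|\mathcal E(v)-1\|_p\le C|v|$ for $|v|\le2$.

We have $|v_i|^2\le4/(1+s)$ and $\sum_i\E\delta_i\delta_i^*=2\Sigma$. Minkowski's inequality therefore yields
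\[
\Big\|\sum_i\E[T_i^2|Z]\Big\|_{p/2}\le\frac Cs\ip{w}{\Sigma w},\qquad
\sum_i\E|T_i|^p\le\frac C{s^{p/2}}|w|^{p-2}\ip{w}{\Sigma w}.
\]
Applying \eqref{e:ros} conditionally on $Z$, we obtain $\|\Theta-\E[\Theta|Z]\|_p\le Cs^{-1/2}|w|_\Sigma$.

Next, let $\nu$ be the sum of the laws of the $\delta_i$. In the Hermite expansion of $\E[\Theta|Z]$, the linear terms cancel. The even terms vanish because $\nu$ is symmetric. Thus
\[
\E[\Theta|Z]=\frac12\sum_{k\ge3}\frac{\ip{A_k}{H_k(Z)}}{k!},\qquad
A_k=\int\ip{w}{x}(\Gamma_s^{-1/2}x)^{\otimes k}\,\nu(\dif x).
\]
Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_a$. Coordinates with $\lambda_a=0$ vanish $\nu$-almost everywhere and can be discarded. Since $c_s\ge1$ and $c_s(\lambda)^3\ge s\lambda$, the arithmetic-geometric mean inequality gives, for $k\ge3$,
\[
\prod_{j=1}^k\frac1{c_s(\lambda_{a_j})}\le\frac1{3s}\sum_{j=1}^3\frac1{\lambda_{a_j}} .
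\]
The functions $x_a/\sqrt{2\lambda_a}$ are orthonormal in $L^2(\nu)$. By symmetry in the indices and Bessel's inequality in the index $a_1$,
\[
|A_k|^2\le\frac1s\sum_{a_1,\dots,a_k}\frac1{\lambda_{a_1}}\Big(\int\ip{w}{x}x_{a_1}\cdots x_{a_k}\,\dif\nu\Big)^2
\le\frac2s\int\ip{w}{x}^2|x|^{2k-2}\,\dif\nu\le\frac{4^k}s\ip{w}{\Sigma w}.
\]
Summing over $k$ with \eqref{e:hyper} gives $\|\E[\Theta|Z]\|_p\le Cs^{-1/2}|w|_\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:clt}]
A dot denotes the time derivative. Define the continuous process
\[
L_s=Q_sU_s+\int_s^\infty\dot Q_t\psi_t\,\dif t .
\]
The integral converges absolutely in $L^p$, and $L_s\to0$ in $L^2$ as $s\to\infty$. For $s<t$, \eqref{e:psi} gives
\[
\E[L_s|\mathcal F_t]=b_t+Q_s\psi_t+(Q_t-Q_s)\psi_t+\int_t^\infty\dot Q_u\psi_u\,\dif u=L_t .
\]
So $L$ is a continuous reverse martingale. It differs from $Q_sN_s$ by a process of locally finite variation. Quadratic covariation, being a limit of sums of products of increments, does not depend on the direction of time. The covariation of $L$ over $[s,t]$ is therefore
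\[
\int_s^tQ_u\dot\Gamma_uQ_u\,\dif u=Q_s-Q_t .
\]
By L\'evy's characterization, $L_0-L_t\sim N(0,Q_0-Q_t)$. Letting $t\to\infty$ gives $Q_0^{-1}L_0\sim N(0,\Sigma+I)$.

On an extension of the probability space, write $Q_0^{-1}L_0=S'+N'$ with $S'\sim N(0,\Sigma)$ and $N'\sim N(0,I)$. Then
\begin{equation}\label{e:diff}
S-S'=N'-N_0+\int_0^\infty\dot K_s\psi_s\,\dif s,\qquad K_s:=I-Q_0^{-1}Q_s .
\end{equation}
The terms $N'$ and $N_0$ satisfy the required bound, so only the integral remains.

We have $K_s=k_s(\Sigma)$, where $k_s(\lambda)=1-(1+\lambda)/(\lambda+c_s(\lambda))$. This function is increasing and concave in $s$, and $k_0=0$. For $j\in\mathbb Z$, put $t_j=2^j$ and
\[
d_j=\ip{K_{t_j}\theta}{\psi_{t_j}-\psi_{t_{j+1}}}+\int_{t_j}^{t_{j+1}}\ip{\dot K_s\theta}{\psi_s-\psi_{t_{j+1}}}\,\dif s .
\]
Then $d_j$ is $\mathcal F_{t_j}$-measurable and $\E[d_j|\mathcal F_{t_{j+1}}]=0$. Telescoping gives
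\[
\sum_jd_j=\int_0^\infty\ip{\dot K_s\theta}{\psi_s}\,\dif s\quad\text{in }L^p,
\]
because $K_s\to0$ as $s\to0$ and $\psi_s\to0$ as $s\to\infty$. Concavity gives $0\le\dot k_s\le k_{t_j}/t_j$ for $s\ge t_j$. Hence $\|d_j\|_p\le Ct_j^{-1/2}|K_{t_j}\theta|_\Sigma$ by Lemma \ref{l:score}, and \eqref{e:mart} yields
\begin{equation}\label{e:dyadic}
\Big\|\sum_jd_j\Big\|_p^2\le C|\theta|^2\sup_{\lambda\ge0}\sum_j\frac{1+\lambda}{t_j}k_{t_j}(\lambda)^2 .
\end{equation}
Finally,
\[
k_s(\lambda)\le\frac s{1+\lambda+s}+\frac{\min\{s\lambda,(s\lambda)^{1/3}\}}{1+\lambda}.
\]
With $x=s/(1+\lambda)$ and $y=s\lambda$, this gives
\[
\frac{1+\lambda}sk_s(\lambda)^2\le\frac{2x}{(1+x)^2}+2\min\{y,y^{-1/3}\}.
\]
The sum of the right side over $s=2^j$ is bounded uniformly in $\lambda$. Together with \eqref{e:diff} and \eqref{e:dyadic}, this proves the lemma.
\end{proof}

\section{Proof of the Remaining Lemmas in Section \ref{s:proof}}\label{a:rest}

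\begin{proof}[Proof of Lemma \ref{l:block}]
Let $v_l=|A_l-A_{l-1}|_\infty$. Form a matrix $\Lambda$ with $n$ columns by stacking the blocks
\[
\frac{A_l-A_{l-1}}{\sqrt{v_lV}}\quad(1\le l\le L),\qquad\frac{A_L}{|A_L|_\infty},
\]
omitting any block whose numerator is zero. Then $|\Lambda|_\infty^2\le2$, so $X_k=\Lambda\zeta_k$ satisfies $|X_k|\le3$.

For a unit vector $e\in\R^d$, the functional $x\mapsto\ip{e}{A_lx}$ equals $\ip{\theta}{\Lambda x}$ for some $\theta$ with $|\theta|^2=V\sum_{j\le l}v_j\le V^2$. For $l=L$, the last block gives another such representation, with $|\theta|=|A_L|_\infty$. Moreover, $\|A_l\Delta\|_p^2\le\sum_e\|\ip{e}{A_l\Delta}\|_p^2$, where $e$ runs over an orthonormal basis of the range of $A_l$. This basis has at most $r$ elements. Hence \eqref{e:block} follows once we arrange that
\begin{equation}\label{e:goal}
\|\ip{\theta}{\Lambda\Delta}\|_p\le C|\theta|\qquad\text{for all }\theta .
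\end{equation}
In case (a), this is Lemma \ref{l:clt} applied to the vectors $X_k/3$.

In case (b) we use the classical symmetrization by pairs. Label $J=\{1,\dots,N\}$, let $\ell=\lfloor N/2\rfloor$, and put
\[
U_k=\tfrac12(X_k-X_{k+\ell})\quad(k\le\ell),\qquad S=\sum_kU_k,\qquad
\hat\Sigma=\sum_kU_kU_k^*,\qquad\Sigma=\E\hat\Sigma=\tfrac\ell2\Lambda\Pi\Lambda^* .
\]
The difference $\Lambda D_J(\zeta)-S$ vanishes for even $N$. For odd $N$ it equals $\frac1{2N}\sum_{k\le2\ell}X_k-\frac\ell NX_N$, which has norm at most $3$.

Let $\mathcal H$ be the finite $\sigma$-field generated by the unordered pairs $\{\gamma_k,\gamma_{k+\ell}\}$, and also by $\gamma_N$ if $N$ is odd. Both $\bar\zeta_J$ and $\hat\Sigma$ are $\mathcal H$-measurable. Given $\mathcal H$, the $U_k$ are independent and symmetric, and $S$ has covariance $\hat\Sigma$.

For a positive semidefinite matrix $A$, let $R_t(A)=A(I+tA)^{-1}$, so that $\int_0^\infty R_t(A)^2\dif t=A$. With a standard Brownian motion $W$ independent of $\mathcal H$, set
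\[
\hat S=\int_0^\infty R_t(\hat\Sigma)\,\dif W_t,\qquad S'=\int_0^\infty R_t(\Sigma)\,\dif W_t .
\]
Then $S'\sim N(0,\Sigma)$ is independent of $\mathcal H$, and $\hat S\sim N(0,\hat\Sigma)$ given $\mathcal H$. On each atom of $\mathcal H$, glue $(\hat S,S')$ to the coupling of $S$ and $\hat S$ given by Lemma \ref{l:clt}. This yields $\|\ip{\theta}{S-\hat S}\|_p\le C|\theta|$.

To compare $\hat S$ with $S'$, put $w_t=(I+t\Sigma)^{-1}\theta$. The resolvent identity gives
\[
\big(R_t(\hat\Sigma)-R_t(\Sigma)\big)\theta=(I+t\hat\Sigma)^{-1}(\hat\Sigma-\Sigma)w_t .
\]
By \eqref{e:ros} and $|U_k|\le3$, we have $\|(\hat\Sigma-\Sigma)w_t\|_p^2\le C\ip{w_t}{(\Sigma+I)w_t}$. We use this for $t\le1$, and we use $0\preceq R_t(\cdot)\preceq t^{-1}I$ for $t>1$. By \eqref{e:bdg},
\[
\|\ip{\theta}{\hat S-S'}\|_p^2\le C\int_0^1\ip{w_t}{(\Sigma+I)w_t}\,\dif t+C|\theta|^2\int_1^\infty\frac{\dif t}{t^2}\le C|\theta|^2,
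\]
since $\int_0^1(1+a)(1+ta)^{-2}\dif t=1$ for every $a\ge0$.

The vector $\Lambda D_J(\omega)$ has covariance
\[
\frac{\ell(N-\ell)}N\Lambda\Pi\Lambda^*=\Sigma+c\,\Lambda\Pi\Lambda^*,\qquad0\le c\le\tfrac14 .
\]
Let $S''$ be $S'$ plus an independent $N(0,c\Lambda\Pi\Lambda^*)$ vector; this added vector has $L^p$ norm at most $C$. Using fresh randomness, sample $D'$ from the conditional law of $D_J(\omega)$ given $\Lambda D_J(\omega)=S''$. Then $D'$ has the required law and is independent of $\mathcal H$, hence of $\bar\zeta_J$. Since $\Lambda D'=S''$, the triangle inequality gives \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:G}]
As $\Psi$ is $\vartheta$-Lipschitz, $|x_j-x_{j-1}|\le g\eta\vartheta^{j-1}$. By \eqref{e:par},
\begin{equation}\label{e:gd}
|x_j-x_{j-1}|\le g\eta\,e^{\lambda h(j-1)}e^{1-\beta k},\qquad\kappa(k)<j\le k .
\end{equation}
The sum of $e^{\lambda h(j-1)}$ over these $j$ is at most $C(m\wedge h^{-1})$. By \eqref{e:Xi}, $|G_k|_\infty\le2h|x_{k-1}-x_{\kappa(k)}|$, and $|G_k-G_{k-1}|_\infty\le2h|x_{k-1}-x_{k-2}|$ within an epoch. Both claims now follow from \eqref{e:gd}.
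\end{proof}

\begin{proof}[Proof of Lemma \ref{l:freeze}]
For a random sequence $U$, write $[U]=\max_{k\le K}e^{\beta k}\|U_k\|_p$. All such quantities below are finite, because $K$ is finite and the coefficients are Lipschitz.

Suppose that adapted sequences satisfy $U_0=V_0$ and
\[
U_k-V_k=\Psi(U_{k-1})-\Psi(V_{k-1})+\xi_k+R_k,
\]
where the $\xi_k$ are martingale differences. By \eqref{e:mart} and induction,
\[
\|U_k-V_k\|_p\le\Big(p\sum_{j\le k}\vartheta^{2(k-j)}\|\xi_j\|_p^2\Big)^{1/2}+\sum_{j\le k}\vartheta^{k-j}\|R_j\|_p .
\]
Thus \eqref{e:par} gives
\begin{equation}\label{e:pert}
[U-V]\le C\big(h^{-1/2}[\xi]+h^{-1}[R]\big).
\end{equation}

Let $y_k=Y_{k\eta}$. By \eqref{e:sdme2}, $y_k=\Psi(y_{k-1})+G_k\omega_k+\xi_k+R_k$, where
\begin{align*}
\xi_k&=\sqrt\eta\int_{(k-1)\eta}^{k\eta}\big(\Xi(Y_t,y_{\kappa(k)})-\Xi(x_{k-1},x_{\kappa(k)})\big)\,\dif B_t,\\
R_k&=\int_{(k-1)\eta}^{k\eta}\big(\nabla F(y_{k-1})-\nabla F(Y_t)\big)\,\dif t .
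\end{align*}
Put
\[
a=[y-x],\qquad b=\max_{1\le k\le K}e^{\beta k}\sup_{(k-1)\eta\le t\le k\eta}\|Y_t-y_{k-1}\|_p .
\]
Note that $\|A\Pi^{1/2}\|_{\rm HS}\le|A|_\infty$ for every $d\times n$ matrix $A$. From \eqref{e:bdg}, \eqref{e:Xi}, Lemma \ref{l:G} and $\beta m\le1$, we obtain
\[
[G\omega]\le Cg\eta,\qquad[\xi]\le Ch(a+b),\qquad[R]\le hb .
\]
Apply the same estimates over part of a step, and bound $\eta|\nabla F(x_{k-1})|=|x_k-x_{k-1}|$ by \eqref{e:gd}. This gives
\[
b\le Cg\eta+Ch(a+b).
\]
Next, \eqref{e:pert} for the pair $(y,x)$, with martingale differences $G_k\omega_k+\xi_k$, gives
\[
a\le Ch^{-1/2}g\eta+Ch^{1/2}(a+b)+Cb .
\]
For $h\le h_0$ with $h_0$ small, the last two inequalities imply $a\le Ch^{-1/2}g\eta$ and $b\le Cg\eta$. Finally, \eqref{e:pert} for the pair $(y,\hat y)$ yields
\[
[y-\hat y]\le Ch^{1/2}(a+b)+Cb\le Cg\eta .
\]

For SVRG, \eqref{e:svrg2} gives $z_k=\Psi(z_{k-1})+G_k\zeta_k+\xi_k$, where now
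\[
\xi_k=\eta\big(\Xi(z_{k-1},z_{\kappa(k)})-\Xi(x_{k-1},x_{\kappa(k)})\big)\zeta_k .
\]
Here $[G\zeta]\le Cg\eta$ and $[\xi]\le Ch[z-x]$. The same two applications of \eqref{e:pert}, with $R=0$, give first $[z-x]\le Ch^{-1/2}g\eta$ and then $[z-\hat z]\le Cg\eta$.
\end{proof}

\end{document}
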